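# Private Density Sketches: The Cost of Data-Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Density Sketches compress a histogram with $N$ bins into a small summary from which synthetic data is drawn. Their authors suggest that they can be made differentially private like other count-based sketches. We bound what this costs. Let the data be uniform on $H\le N^{1/3}$ unknown bins, with $N$ large, $\epsilon\le1$ and $N^{-1/50}\le\delta\le(\epsilon/\ln N)^2$. A trusted curator learns such a density to constant total variation error from $O(H\log(1/\delta)/\epsilon)$ samples, whatever $N$ is. We prove that every $B$-bit linear sketch of the histogram, over any finite abelian group and with any data-independent noise, needs
$$\Omega\Big(\frac{H\log N}{\epsilon}\sqrt{\frac{H\log(1/\delta)}{B}}\Big)$$
samples. Near the smallest possible size, Gaussian noise is therefore optimal up to a factor $O(\sqrt{\log(\log N/\epsilon)})$. If the noise is independent across counters and the entries are bounded, matching the curator takes $N^{\Omega(1/\log(1/\delta))}$ counters. We also construct an additive sketch, with data-dependent noise and a sample size fixed in advance, that matches the curator in memory linear in $\log N$.

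## 1 Introduction

A summary that stands in for a dataset is most useful when it can be merged and shared. Density Sketches (DS), due to Desai, Coleman and Shrivastava [1], are designed for this. They insert the histogram bin of each point into a count sketch, keep the heaviest bins in a heap, and generate synthetic points from those bins. Their memory is logarithmic in the number of bins, and count sketches built on different devices can be added. The authors also suggest, without analysis, that DS can be made differentially private. We ask how much data a private additive sketch needs before one can sample from it.

Private methods for sparse histograms fall into three groups.

1. A trusted curator perturbs the nonzero counts and suppresses the small ones [3, 4]. The error does not depend on the number of bins $N$, even in small space [5]. The released summary is not additive.
2. Noise is added to a linear sketch [6, 7, 8]. With Gaussian noise, the largest error over all bins grows like $\sqrt{\log N}$. Zhao et al. [7] show that their analysis of their own estimator is tight, and Lebeda and Tětek [5] observe that avoiding the dependence on $N$ seems hard. We know of no earlier proof that it is forced for general sketches and noise. Fingerprinting bounds [12] cannot give one, since they also apply to the curator.
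3. Clients send randomized messages that are shuffled or summed. Balcer and Cheu [9] obtain error independent of $N$ with communication linear in $N$. General additive encodings [10, 11] can simulate a curator.

**Our contribution:** We study the most favourable data for DS, a density that is uniform on $H$ bins. The histogram then has no bias, and a heap of size $H$ can hold all the mass. Write $m=\ln N$ and $L=\ln(1/\delta)$. For a grid of width $h$ on $[0,1]^d$ we have $m=d\ln(1/h)$. All results assume the parameter range in the abstract.

**Any linear sketch, any noise.** A $B$-bit sketch needs $\Omega\big(\frac H\epsilon\sqrt{mL}\sqrt{Hm/B}\big)$ samples (Theorem 1). With memory nearly linear in $d$, the sample size grows essentially like $\sqrt d$. The noise may be correlated across counters and tailored to the hash functions.

**Larger sketches.** For independent noise, and for count sketches with a bounded number of rows and noise chosen independently of the hash functions, extra memory helps only logarithmically (Theorem 2). A bounded-noise sketch matches this bound in a range of parameters (Theorem 3).

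**Additivity is not the obstacle.** If the sample size is fixed in advance and each record adds noise to the buckets it does *not* belong to, the curator's $O(HL/\epsilon)$ samples suffice, with memory linear in $m$ (Theorem 4).

## 2 Background

### 2.1 Count sketches

A count sketch [2] has $K$ rows of counters. Each row hashes a bin to one counter and adds a hashed sign to it. Rows are independent, and hashing within a row is pairwise independent. The array is linear in the histogram. The heap of DS is not, since it depends on the order of the stream and lists bins in the clear. In this paper the sampler sees only the additive summary, and may process it in any way.

### 2.2 Differential privacy

An algorithm $\mathcal A$ is *private* if, for all datasets $\mathcal D,\mathcal D'$ of size $n$ that differ in one record and all events $E$,
$$P(\mathcal A(\mathcal D)\in E)\le e^\epsilon P(\mathcal A(\mathcal D')\in E)+\delta .$$
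For a sketch, the output includes the public seed $\omega$ that defines the hash functions. Our lower bounds need privacy only in this joint sense. Our constructions are private for every fixed seed.

### 2.3 Entropy of sums

Entropies are in nats. For independent $V,W$ in a finite abelian group, put
$$\Delta(V\mid W)=\operatorname{Ent}(V+W)-\operatorname{Ent}(W)=I(V;V+W).$$
We use three standard facts (see [14] for the first two). The variables $V,V',W,W',X,W_1,W_2,\dots$ below are independent.

- **(P1)** $\Delta(V\mid W+W')\le\Delta(V\mid W)$, by data processing.
- **(P2)** $\Delta(V+V'\mid W)=\Delta(V\mid W)+\Delta(V'\mid W+V)$. This lies between $\Delta(V\mid W)$ and $\Delta(V\mid W)+\Delta(V'\mid W)$.
- **(P3)** $\Delta\big(\sum_j\phi_j(X)\mid\sum_jW_j\big)\le\sum_j\Delta(\phi_j(X)\mid W_j)$ for any functions $\phi_j$. Indeed, the variables $\phi_j(X)+W_j$ are independent given $X$, so together they carry at most the sum of their informations about $X$.

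## 3 Private Density Sketches

### 3.1 Notation

The domain is divided into $N$ bins of equal volume. The class $\mathcal F_H$ consists of the uniform densities on unions of exactly $H$ bins. A method is ***accurate*** with $n$ samples if, for every $f\in\mathcal F_H$, it turns $n$ i.i.d. samples into a sampling distribution $\hat f$ with $\mathbb E\,\mathrm{TV}(\hat f,f)\le1/3$.

Throughout, $N$ exceeds an absolute constant and
$$H\le N^{1/3},\qquad 0<\epsilon\le1,\qquad N^{-1/50}\le\delta\le(\epsilon/m)^2. \tag{1}$$
In particular $2\ln m\le L\le m/50$. All implied constants are absolute.

### 3.2 Linear sketches with data-independent noise

A ***linear sketch*** uses a finite abelian group $G$ and a public seed $\omega$ that assigns an element $g_x\in G$ to each bin $x$. On records in bins $x_1,\dots,x_n$ it releases $\omega$ and
$$S=Z+g_{x_1}+\dots+g_{x_n}.$$
The law of the noise $Z$ may depend on $\omega$, but not on the data. The ***size*** of the sketch is $B=\log_2|G|$; the seed is free. This model covers noise added by a server, and also data-independent noise shares added by clients under secure aggregation.

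### 3.3 Constructing the pencil sketch

**Intuition:** In a linear sketch, the noise that hides one copy of a bin is still there when many copies arrive. With $n$ fixed, we can let the *other* records supply the noise. A bin with many records then faces less of it. We measure the amount of noise by matrix rank, an idea taken from the capped-sum encoding of Halevi, Ishai, Kushilevitz and Rabin [10].

Identify the bins with elements of a field $\mathbb F$ with $N\le|\mathbb F|\le2N$. Set
$$p=\epsilon/11,\qquad J=\lceil L\rceil,\qquad n=\lceil H(4J+6)/p\rceil,\qquad s=n-1 .$$
A *pencil* is a matrix polynomial $A+zA'$ with $A,A'\in\mathbb F^{s\times s}$. We use two kinds of random pencil, always freshly drawn.

- A ***mask*** is $v(y+zy')^\top$, with $v,y,y'$ independent and uniform in $\mathbb F^s$.
- A ***signature*** of $x$ is $(z-x)A$, with $A$ uniform in $\mathbb F^{s\times s}$.

The sketch has $20H$ buckets, each holding a pencil $\Pi_b$. A pairwise independent hash $\phi$ maps bins to buckets.

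> **Algorithm 1: Constructing the pencil sketch**
>
> 1. Each record, in bin $x$, independently becomes *active* with probability $p$. An active record adds a signature of $x$ to bucket $\phi(x)$ and a mask to every other bucket. An inactive record adds a mask to every bucket.
> 2. Once, and independently for each bucket: with probability $1/10$, *blank* it by adding a uniform pencil. Otherwise add $D$ masks, where $P(D=j)\propto e^{-|j-J|}$ for $0\le j\le2J$.

All records follow the same rule and their contributions are summed. Devices can therefore build partial sketches separately and add them.

### 3.4 Sampling from the pencil sketch

> **Algorithm 2: Sampling**
>
> 1. For each bucket with $\det\Pi_b(z)\not\equiv0$, find the roots of this determinant in $\mathbb F$.
> 2. Declare a bin $x$ if it is such a root and $\operatorname{rank}\Pi_b(x)\le s-2$.
> 3. Return a uniform point from the union of the declared bins (any point, if none is declared).

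## 4 Analysis

Every private and accurate algorithm needs $n=\Omega(HL/\epsilon)$. This is standard, and Lemma 1 includes a proof. We first state the main theorem, then the stronger bounds for special sketches, and then the two constructions. Proofs are in Appendix A.

**Theorem 1 (Main Theorem).** *Assume (1). Every private and accurate linear sketch of size $B$ satisfies*
$$n\ \ge\ \frac1{200}\cdot\frac H\epsilon\sqrt{mL}\,\sqrt{\frac{Hm}{B}} .$$

**Interpretation:** Accuracy alone forces $B=\Omega(Hm)$, by Lemma 1. Near that size, linearity costs a factor of about $\sqrt{m/L}$ over the curator. Removing the factor takes $B=\Omega(Hm^2/L)$ bits.

The proof adds many random decoy records to the sketch. Because the sketch is small, the decoys drown out the real data. Because it is private, they add little entropy. So the sketch cannot have held much information about the real data. Treating about $L/\epsilon$ copies of a record as one unit, as in Steinke and Ullman [12], yields the factor $\sqrt L$.

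**Theorem 2 [larger sketches].** *Assume (1), and consider a private and accurate linear sketch of one of the following types.*

*(a) $G$ is a product of $M$ counters. Given $\omega$, the noise is independent across counters, and each coordinate of $g_x$ takes at most $q\ge2$ values as $x$ varies. Put $\Gamma=\ln(qM)$.*

*(b) $Z$ has any law but is independent of $\omega$. Also $g_x=\sum_{j=1}^Kg^{(j)}_x$ with independent rows $g^{(j)}$. In each row, the values at distinct bins are pairwise independent and identically distributed on at most $R\ge2$ elements, and $K\ln R\le\epsilon\delta^{-3/4}$. Put $\Gamma=\ln(KR^2)$.*

*Then*
$$n\ \ge\ \frac1{102}\cdot\frac H\epsilon\sqrt{\frac{mL}{\Gamma}} .$$

**Interpretation:** Type (a) allows any matrix with few distinct entries. Type (b) allows any correlated noise on the count sketch used by DS. By (1), its condition on $K$ holds whenever $K\ln R\le m^{3/2}$. In both cases, matching the curator requires $e^\Gamma=N^{\Omega(1/L)}$.

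**Theorem 3 [matching linear sketches].** *Assume (1). For every integer $64\le\lambda\le N$ there is a private and accurate linear sketch with $0/1$ entries and i.i.d. noise. It has $K=\lceil8m/\ln\lambda\rceil$ rows of $\lambda H$ counters, each of $O(\log(m/\epsilon))$ bits, and*
$$n=O\Big(\frac H\epsilon\min\Big\{\sqrt{mL},\ \sqrt{\frac{mL}{\ln\lambda}}+L^3\Big\}\Big).$$

**Interpretation:** The first bound uses Gaussian noise and is essentially the mechanism of [6, 7]. With $\lambda=64$, it matches Theorem 1 at the same size up to a factor $O(\sqrt{\log(m/\epsilon)})$. The second bound uses bounded noise of the kind introduced by Dagan and Kur [13]. When $\lambda\ge Hm$ and $L^5\le m/\ln\lambda$, it matches both parts of Theorem 2 up to a constant. The decoder in this theorem enumerates all bins.

**Theorem 4 [pencil sketch].** *Assume (1). On datasets of the prescribed size $n=O(HL/\epsilon)$, the pencil sketch is private and accurate. It occupies $O(Hn^2m)$ bits. Building it and identifying the declared bins take expected time polynomial in $n$ and $m$.*

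**Interpretation:** The sample size is optimal among all private algorithms. That additive encodings can simulate a curator at all is known [11]. The point here is an explicit sketch, with the same rule for every record, whose size is linear in $m$. Theorem 1 shows that data-independent noise makes this dependence essentially quadratic.

## 5 Discussion: The Cost of Dimension

Take $N=2^d$, constant $H$ and $\epsilon$, and $\delta=(\epsilon/d)^2$. The theorems give the following.

| Sketch | Samples | Memory |
|---|---|---|
| Pencil sketch | $O(\log d)$ | $O(d\log^2d)$ bits |
| Any linear sketch | needs $\Omega(\sqrt{d/\log d})$ | if $O(d\log^2d)$ bits |
| Any linear sketch | if $O(\log d)$ | needs $\Omega(d^2/\log d)$ bits |
| Bounded entries, independent noise | if $O(\log d)$ | needs $e^{\Omega(d/\log d)}$ counters |

One gap remains. When both the matrix and the noise are arbitrary, we prove only the nearly quadratic memory bound, and we do not know whether the exponential bound extends to that case.

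The pencil sketch also has limits. Its size is cubic in $H$, and it is tuned to one value of $n$. Partial sums over fewer than $n$ records are not guaranteed to be private, so they must stay hidden, for example by secure aggregation.

## 6 Conclusion

Under (1), a Density Sketch made private by data-independent noise cannot have both memory nearly linear in $\log N$ and the curator's sample size once $\log N$ is large compared with $\log(1/\delta)$. No choice of linear sketch or noise changes this. For fixed $H$, $\epsilon$ and small $\log(1/\delta)$, noise supplied by the records themselves achieves both, and keeps the sketch additive.

## Appendix A

### A.1 Lemmas

Fix a bin $x_0$ and put $u_x=g_x-g_{x_0}$. Let
$$\tau=\Big\lfloor\frac L{4\epsilon}\Big\rfloor,\qquad \delta'=\frac{L}{4\epsilon}\,\delta^{3/4}.$$
By (1), $\tau\ge\max\{2,L/(8\epsilon)\}$ and $\delta'\le Le^{-L/4}/(4m)\le1/(2m)$. Iterating the privacy inequality shows that changing $r\le\tau$ records multiplies the probability of an event by at most $e^{L/4}$, up to an additive $re^{r\epsilon}\delta\le\delta'$.

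For a linear sketch, let $\mu_\omega$ be the law of $Z$ given $\omega$. Compare a dataset that has $r$ records in bin $x$ with the dataset in which they are moved to $x_0$. Subtracting the latter's noiseless sketch is a bijection for each $\omega$. Hence, for every $x$ and $0\le r\le\tau$,
$$\mathbb E_\omega\sum_{y\in G}\big(\mu_\omega(y-ru_x)-e^{L/4}\mu_\omega(y)\big)_+\le\delta'. \tag{2}$$
This also holds for $r>n$, because the one-step inequality is unchanged by any shift that depends only on $\omega$.

Let $X,X_1,\dots,X_H$ be independent and uniform on the bins other than $x_0$. Each record chooses a uniform index $i\le H$ and a uniform point of bin $X_i$. Let $T_i$ count the records that choose $i$. The counts $T=(T_i)$ are independent of the bins and of $\omega$. Since $\tau\ge2$,
$$\mathbb E\sum_{i:\,T_i\ge\tau}T_i^2\le2\,\mathbb E\sum_iT_i(T_i-1)\le\frac{2n^2}H. \tag{3}$$
Unless we say otherwise, $\Delta$ is computed for fixed $\omega$ and $T$, and $\mathbb E\Delta$ averages over them.

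**Lemma 1.** *(i) Every private and accurate algorithm has $n\ge HL/(32\epsilon)$. (ii) Every accurate linear sketch satisfies*
$$\mathbb E\,\Delta\Big(\sum_iT_iu_{X_i}\,\Big|\,Z\Big)\ge\frac{Hm}6 .$$

*Proof.* Let $\mathcal L$ be the set of bins to which $\hat f$ gives mass at least $1/(2H)$, so $|\mathcal L|\le2H$. The $X_i$ are distinct except with probability $H^2/(N-1)=o(1)$. When they are distinct, each $X_i\notin\mathcal L$ contributes at least $1/(2H)$ to the total variation error. Thus $P_i=P(X_i\in\mathcal L)$ has average at least $1/3-o(1)\ge0.3$.

(i) If $T_i\le\tau$, move those $T_i$ records to bin $x_0$. The output then becomes independent of $X_i$. Therefore
$$P_i\le P(T_i>\tau)+e^{L/4}\frac{2H}{N-1}+\delta'\le\frac n{H\tau}+0.05 .$$
Averaging over $i$ gives $n\ge H\tau/4$.

(ii) Fano's inequality for lists gives $I(X_i;S\mid\omega)\ge P_i\ln\frac{N-1}{2H}-\ln2$. By independence of the $X_i$ and by (1),
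$$I(X_1,\dots,X_H;S\mid\omega)\ge H(0.2m-2)\ge Hm/6 .$$
Conditioning on the independent variable $T$ can only increase this information. The result is the quantity in the statement, because $S=Z+ng_{x_0}+\sum_iT_iu_{X_i}$. ∎

**Lemma 2.** *Let $V$ take at most $\ell$ values, and let $Y$ have law $P_v$ given $V=v$. For a distribution $Q$ and $\gamma\ge0$, put $\beta=\mathbb E\sum_y(P_V(y)-e^\gamma Q(y))_+$. Then*
$$I(V;Y)\le\gamma+\ln2+\beta\ln\ell .$$

*Proof.* Write $P_v=P_v^0+P_v^1$ with $P_v^0=\min(P_v,e^\gamma Q)$. Introduce a flag $F$ such that $(Y,F)$ has law $P_v^F(Y)$ given $V=v$. Then $P(F=1)=\beta$. The measure
$$Q'(y,0)=\tfrac12Q(y),\qquad Q'(y,1)=\tfrac1{2\ell}\sum_vP_v^1(y)$$
has mass at most one. Hence $I(V;Y,F)\le\mathbb E\ln\big(P_V^F(Y)/Q'(Y,F)\big)$. The ratio is at most $2e^\gamma$ when $F=0$, and at most $2\ell$ when $F=1$. ∎

Together with (2), this gives for every private linear sketch
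$$\mathbb E\,\Delta(ru_X\mid Z)\le L/4+\ln2+\delta'm\le L\qquad(0\le r\le\tau). \tag{4}$$

**Lemma 3.** *Let $V$ and $Y$ be as in Lemma 2. Suppose $\mathbb E\|\sqrt{P_V}-w\|_2^2\le\eta$ for some unit vector $w$. Then for every $k\ge1$,*
$$I(V;Y)\le\eta\ln(\ell k)+1/k .$$

*Proof.* Holevo's bound [15], applied to the unit vectors $\sqrt{P_v}$ measured in the standard basis, says that $I(V;Y)$ is at most the entropy of the eigenvalues of $\mathbb E\sqrt{P_V}\sqrt{P_V}^{\top}$. This matrix has trace one and rank at most $\ell$. Its top eigenvalue $1-\eta'$ is at least $\mathbb E\langle\sqrt{P_V},w\rangle^2\ge1-\eta$. So the entropy is at most $\eta'\ln(e\ell/\eta')$. Finally, $\eta'\ln(e/(k\eta'))\le1/k$. ∎

### A.2 Theorem 2

We show, for both types, that
$$\mathbb E\,\Delta(tu_X\mid Z)\le3L+8(t/\tau)^2L\Gamma\qquad(t>\tau). \tag{5}$$
This suffices. Lemma 1, (P2), (3), (4) and (5) give
$$\frac{Hm}6\le3HL+\frac{16L\Gamma n^2}{H\tau^2}.$$
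Now $3L\le0.06m$ and $\tau\ge L/(8\epsilon)$, so $n^2\ge H^2mL/(10240\,\epsilon^2\Gamma)$, as claimed.

Write $t=a\tau+r$ with $a\ge1$ and $0\le r<\tau$.

**Type (a).** Fix $\omega$, and let $\mu_j$ be the law of the noise in counter $j$. For $w\in G$ define
$$\rho(w)^2=\sum_{j=1}^M\big\|\sqrt{\mu_j(\cdot-w_j)}-\sqrt{\mu_j}\big\|_2^2 .$$
Translations preserve the norm, so $\rho(w+w')\le\rho(w)+\rho(w')$.

Let $Q=\mu_\omega$, and let $P$ be its translate by $w$. Independence across counters gives $\sum\sqrt{PQ}\le e^{-\rho(w)^2/2}$. On the other hand,
$$\sum\sqrt{PQ}\ \ge\ e^{-L/8}\sum\min(P,e^{L/4}Q)\ =\ e^{-L/8}\Big(1-\sum(P-e^{L/4}Q)_+\Big).$$
If the last sum is at most $1/2$, then $\rho(w)^2\le L/4+2\ln2\le L$.

Call $(\omega,x)$ *good* if $\rho(\tau u_x)^2\le L$ and $\rho(ru_x)^2\le L$. By (2) and Markov's inequality, $(\omega,X)$ is bad with probability at most $4\delta'\le2/m$. For good pairs,
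$$\rho(tu_x)^2\le(a+1)^2L\le4(t/\tau)^2L .$$

Condition on $\omega$ and on goodness. The counters of $Z+tu_X$ are independent given $X$, so their information about $X$ is at most the sum over counters. Apply Lemma 3 to counter $j$ with $w=\sqrt{\mu_j}$, $\ell=q$ and $k=M$. The sum is at most $4(t/\tau)^2L\Gamma+1$.

Revealing whether the pair is good costs at most $\ln2$. The bad case contributes at most $(2/m)m=2$. This proves (5).

**Type (b).** In this part we do not condition on $\omega$. Let $u=u_X$, with both $\omega$ and $X$ random. Since $Z$ is independent of $\omega$ and conditioning reduces entropy, the left side of (5) is at most $\Delta(tu\mid Z)$.

By assumption, $u=\sum_ju^{(j)}$ has independent summands, each taking at most $R^2$ values. Lemma 2 and (2) give, for $0\le\sigma\le\tau$,
$$\Delta(\sigma u\mid Z)\le L/4+\ln2+2\delta'K\ln R\le L .$$

Let $u',u''$ be independent copies of $u$, and put $Z'=Z+\tau u'+ru''$. By (P2),
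$$\Delta(tu\mid Z)\le2L+\Delta(tu\mid Z')\le2L+\sum_j\Delta(tu^{(j)}\mid Z'). \tag{6}$$
For $\sigma\in\{\tau,r\}$, the variable $Z'$ is distributed as $Z+\sigma\sum_{i<j}u^{(i)}$ plus an independent term. So (P1) and telescoping give
$$\sum_j\Delta(\sigma u^{(j)}\mid Z')\le\sum_j\Delta\Big(\sigma u^{(j)}\,\Big|\,Z+\sigma\sum_{i<j}u^{(i)}\Big)=\Delta(\sigma u\mid Z)\le L. \tag{7}$$

Let $\mu'$ be the law of $Z'$, and now put $\rho(w)=\|\sqrt{\mu'(\cdot-w)}-\sqrt{\mu'}\|_2$. This is again subadditive. If $V,\tilde V$ are i.i.d., then
$$\mathbb E\rho(V-\tilde V)^2\le2\Delta(V\mid Z').$$
Indeed, the left side is twice the variance of the vector $\sqrt{\mu'(\cdot-V)}$. That variance is at most its mean squared distance from the square root of the law of $V+Z'$, and squared Hellinger distance is at most relative entropy.

Let $w_j$ be the difference of two independent copies of $u^{(j)}$, and put $\eta_j=\mathbb E\rho(tw_j)^2$. Since $\rho(tw)^2\le2a^2\rho(\tau w)^2+2\rho(rw)^2$, inequality (7) gives
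$$\sum_j\eta_j\le4a^2L+4L\le8a^2L .$$
Fix the second copy of $u^{(j)}$ at its best value, and apply Lemma 3 with $\ell=R^2$ and $k=K$. We get $\Delta(tu^{(j)}\mid Z')\le\eta_j\Gamma+1/K$. Substituting in (6) proves (5). ∎

### A.3 Theorem 3

In each row, independently, hash the bins pairwise independently and uniformly to $\lambda H$ counters. A record adds $1$ to its counter in every row. Replacing a record changes at most $2K$ counters, each by $\pm1$. Note that $K\ln\lambda\le9m$.

We first find an integer $\Lambda$ and private i.i.d. real noise $\xi$ with $P(|\xi|>\Lambda)\le1/\lambda$.

**Gaussian noise.** Standard deviation $O(\sqrt{KL}/\epsilon)$ gives privacy [16, Theorem A.1]. So we can take $\Lambda=O(\sqrt{mL}/\epsilon)$.

**Bounded noise.** Let $\xi=\Lambda U$, where $U$ has density proportional to $e^{-\psi}$ on $(-1,1)$ and $\psi(u)=1/(1-u^2)$. Take $\Lambda=\lceil C(\sqrt{KL}+L^3)/\epsilon\rceil$ for a large constant $C$. We have $|\psi'|\le2\psi^2$ and $|\psi''|\le10\psi^3$, and all moments of $\psi(U)$ are finite.

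The privacy loss is a sum of at most $2K$ independent terms $\psi(U_j\pm1/\Lambda)-\psi(U_j)$. Except with probability $O(Ke^{-2L})\le\delta/2$, all of them have $\psi(U_j)\le2L$. When $\psi(U_j)\le2L$, the bound $\Lambda\ge8L$ implies $\psi(v)\le2\psi(U_j)$ whenever $|v-U_j|\le1/\Lambda$.

Multiply each term by the indicator of $\psi(U_j)\le2L$. The resulting variable is bounded by $8\psi(U_j)^2/\Lambda$ and by $32L^2/\Lambda$, so its second moment is $O(\Lambda^{-2})$. Its mean is also $O(\Lambda^{-2})$, by Taylor's theorem and because $\psi'$ is odd. By Bernstein's inequality, except with probability $\delta/2$ the sum of these variables is
$$O\big(K/\Lambda^2+\sqrt{KL}/\Lambda+L^3/\Lambda\big),$$
which is at most $\epsilon$ for large $C$. This proves privacy.

**Decoding.** Use the noise with the smaller $\Lambda$, and take $\Lambda\ge4$. Round the counters to integers and reduce them modulo $16\Lambda$. This is post-processing, and the result is a linear sketch over a finite group. Take $n=8H\Lambda$. Declare a bin if more than half of its counters lie outside $[-\Lambda,\Lambda]$ modulo $16\Lambda$, and sample uniformly from the declared bins.

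A row is *bad* for $x$ if its counter is shared with a support bin other than $x$, or has noise exceeding $\Lambda$ in absolute value. This has probability at most $2/\lambda$, independently across rows. So at least half the rows are bad with probability at most
$$2^K(2/\lambda)^{K/2}\le\lambda^{-K/4}\le N^{-2}.$$
Except with probability $1/N$, this happens for no bin. Then no bin outside the support is declared, and every support bin with count in $[4\Lambda,12\Lambda]$ is declared.

By Chebyshev's inequality, a count leaves that interval with probability at most $1/(2\Lambda)$. When only support bins are declared, the total variation error is at most the fraction missed. Its expectation is therefore at most $1/N+1/(2\Lambda)\le1/3$. ∎

### A.4 Theorem 4

The sketch stores $40Hs^2$ field elements, which gives the size. The running time follows from standard algorithms for determinants and roots over finite fields.

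**What a bucket reveals.** Fix $\phi$, the activity of all records, the blanking decisions and the values of $D$. The buckets are then independent. Consider a bucket with $c$ active records hashed to it. Unless it is blanked, it holds $c$ signatures and $k=n-c+D$ masks.

Define its *summary* to be $(x,k)$ if it is not blanked, $k<s$, and all its signatures belong to one bin $x$. Otherwise the summary is $\bot$. Note that $k<s$ is equivalent to $c\ge D+2$.

If the summary is $(x,k)$, the bucket is distributed exactly as one signature of $x$ plus $k$ masks. If the summary is $\bot$, the bucket is within total variation $2/N$ of a uniform pencil. There are three cases.

- It is blanked. Then it is uniform.
- It contains signatures of $x\ne x'$. Then it is uniform, because $z-x$ and $z-x'$ form a basis of the polynomials of degree at most one.
- It has $k\ge s$ masks. Their sum is $V(Y+zY')$, where $V\in\mathbb F^{s\times k}$ and $Y,Y'\in\mathbb F^{k\times s}$ are independent and uniform. This is uniform when $V$ has rank $s$, which fails with probability at most $1/(|\mathbb F|-1)\le2/N$.

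So the whole sketch is within total variation $40H/N$ of a fixed randomized function of the summaries.

**Privacy.** Fix one record, and condition on the activity of the others. Let $Q$ be the law of the summaries when this record is inactive; it does not depend on the record's bin. Let $P_x$ be the law when the record is active in bin $x$. Activation affects only bucket $\phi(x)$.

If that bucket had no other active record, or had one from a different bin, then its summary after activation is surely $\bot$. Under $Q$ it is $\bot$ with probability at least $1/10$.

Otherwise, activation only lowers $k$ by one, and the summary is the same function of $k$ and the blanking decision as before. We have $P(D=j)\le e\,P(D=j-1)$ for $j\ge1$, and $P(D=0)\le e^{-J}\le\delta$.

In either case $P_x(E)\le10\,Q(E)+\delta$ for every event $E$. Hence, for any bins $x,x'$,
$$(1-p)Q(E)+pP_x(E)\le\frac{1+9p}{1-p}\big((1-p)Q(E)+pP_{x'}(E)\big)+p\delta .$$
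The factor is at most $e^{11p}=e^\epsilon$. Passing from the summaries to the sketch adds $(1+e)\,40H/N$ to the additive term. By (1), the total is at most $\delta$.

**Accuracy.** Fix a support bin $x$. Its bucket is shared with another support bin with probability at most $1/20$, and is blanked with probability $1/10$. Its number of active records is binomial with mean at least $4J+6$. By Chebyshev's inequality, this number is below $2J+3$ with probability at most $4/(4J+6)\le1/20$.

Outside these events, $k\le n-3=s-2$. The signatures vanish at $z=x$, so $\operatorname{rank}\Pi_{\phi(x)}(x)\le s-2$. The coefficient of $z$ is a uniform matrix, so the determinant vanishes identically with probability at most $2/N$. Thus $x$ is declared with probability at least $0.8-2/N$.

Now let $x$ lie outside the support. If a bucket contains a signature, then $\Pi_b(x)$ is a uniform matrix. If it contains none, it is within $2/N$ of a uniform pencil. A uniform matrix has rank at most $s-2$ with probability at most $4|\mathbb F|^{-4}$. To see this, note that there are at most $4|\mathbb F|^{2s-4}$ two-dimensional subspaces, and each lies in the kernel with probability $|\mathbb F|^{-2s}$.

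So some bin outside the support is declared with probability at most $20H(2/N+4/N^3)=o(1)$. The expected total variation error is at most $0.2+o(1)\le1/3$. ∎

### A.5 Theorem 1 (Main Theorem)

Fix $\omega$ and $T$. Let $U=\tau u_X$, and let $A_k$ be the sum of $k$ fresh independent copies of $U$. These copies are the decoys.

**Decoys hide the data.** The increments $\Delta(U\mid A_j)=\operatorname{Ent}(A_{j+1})-\operatorname{Ent}(A_j)$ are nonincreasing by (P1). Their sum is at most $\ln|G|\le B$. Therefore
$$\Delta(U\mid A_j)\le\frac B{j+1}\qquad(j\ge0). \tag{8}$$
Write $T_i=a_i\tau+r_i$ with $0\le r_i<\tau$. Then $T_iu_X$ is $r_iu_X$ plus $a_i$ identical copies of $U$. If $a_i\ge1$, split $A_k$ into $a_i$ independent blocks, each with at least $\lfloor k/a_i\rfloor$ terms. Pair $r_iu_X$ with $Z$, and pair each copy of $U$ with one block. By (P3), (P1) and (8),
$$\Delta(T_iu_X\mid Z+A_k)\le\Delta(r_iu_X\mid Z)+\frac{a_i^2B}k. \tag{9}$$
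For $a_i=0$, this follows from (P1).

**Decoys add little entropy.** Let $V=\sum_iT_iu_{X_i}$. By (P2),
$$\Delta(V\mid Z)\le\Delta(A_k\mid Z)+\Delta(V\mid Z+A_k)\le k\,\Delta(U\mid Z)+\sum_i\Delta(T_iu_X\mid Z+A_k).$$

**Combining the bounds.** Insert (9) and average over $\omega$ and $T$. By Lemma 1, (3) and (4), for every integer $k\ge1$,
$$\frac{Hm}6\le(k+H)L+\frac{2Bn^2}{H\tau^2k}.$$
Choose $k=\big\lceil(n/\tau)\sqrt{2B/(HL)}\,\big\rceil$. Then
$$\frac{Hm}6\le2HL+\frac{2n}\tau\sqrt{\frac{2BL}H}.$$
Since $2L\le0.04m$ and $\tau\ge L/(8\epsilon)$,
$$n\ \ge\ \frac{0.12}{16\sqrt2}\cdot\frac{Hm}{\epsilon}\sqrt{\frac{HL}B}\ \ge\ \frac1{200}\cdot\frac H\epsilon\sqrt{mL}\,\sqrt{\frac{Hm}B}.\qquad∎$$
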